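\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,mathrsfs,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\CC}{\mathcal{C}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Which subgraph counts are compound Poisson?\\ A characterisation in sparse stochastic block models with bounded edge multiplicities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

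\vspace{-10mm}

\begin{abstract}
We give necessary and sufficient conditions on a fixed graph or multigraph $G$ for its number of copies to admit a compound Poisson approximation. The results hold in $\mathscr{G}(n,p)$, and in every stochastic block multigraph model with fixed class proportions, bounded multiplicities and edge probabilities of a common order $p$. At the threshold for the appearance of $G$, the limit laws are compound Poisson for all values of the threshold constant if and only if the densest subgraphs of $G$ have a common vertex. For connected $G$, the Kolmogorov distance to the compound Poisson family tends to zero for every sequence $p\to0$ if and only if this vertex also lies in a second explicit family of subgraphs. Consequently, the approximation is valid in Kolmogorov distance for every connected motif with at most nine vertices, and fails for one with ten. In $\mathscr{G}(n,p)$, the limit law for that ten-vertex graph is compound Poisson for small threshold constants and is not infinitely divisible for large ones.
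\end{abstract}

\noindent{\bf AMS 2020 Subject Classification:} Primary 05C80, 60F05, 60E07, 62E17

\section{Introduction}

A small subgraph, or motif, is judged to be over-represented in a network by comparing its count with the distribution of that count under a null model \cite{alon}. For sparse models, this distribution is commonly replaced by a Poisson, normal or compound Poisson law. For the first two, the range of validity in the Erd\H{o}s--R\'enyi graph $\mathscr{G}(n,p)$ has long been known. At the threshold for its appearance, a graph $G$ has an asymptotically Poisson count if \cite{b81,b82} and only if \cite{rv85} it is strictly balanced. Above the threshold, with $p\to0$, the count is asymptotically normal \cite{r88}.

Compound Poisson laws are meant to cover the cases in which copies occur in clumps, and they are fitted to general connected motifs in practice \cite{picard}. Error bounds were obtained for a class of graphs in $\mathscr{G}(n,p)$ by Stark \cite{stark}. Coulson, Gaunt and Reinert \cite{cgr}, extending \cite{cgr16}, obtained bounds for strictly balanced graphs and their multigraph analogues in the stochastic block multigraph model (SBMM); see also the survey \cite{bfr}. These results give sufficient conditions. The threshold limit in $\mathscr{G}(n,p)$ can be described for any given graph by a recursion involving Poisson variables \cite{bw89,j87}, but the recursion does not tell us when the result is compound Poisson. In this paper we determine the motifs for which the approximation is valid.

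We work in the SBMM of \cite{cgr}, with all edge probabilities proportional to a parameter $p=p_n$. The $n$ vertices independently receive classes in $\{1,\ldots,Q\}$, with fixed probabilities $f_1,\ldots,f_Q>0$. Given the classes, the edge multiplicities $Y_{ij}$ are independent, and for vertices of classes $a$ and $b$,
\begin{equation}\label{model}
\PP(Y_{ij}=k)=p\,\kappa_{a,b,k}\quad(1\le k\le K),\qquad \PP(Y_{ij}>K)=0.
\end{equation}
Here $K$ and $\kappa_{a,b,k}=\kappa_{b,a,k}\ge0$ are fixed. If $g^*$ is the largest multiplicity in $G$, we assume that
\begin{equation}\label{pos}
\sum_{k\ge g^*}\kappa_{a,b,k}>0\quad\text{for all $a,b$.}
\end{equation}
The case $Q=K=\kappa_{1,1,1}=1$ is $\mathscr{G}(n,p)$.

The answer is the same in all these models. For a set $S$ of vertices of $G$, let $e(S)$ be the number of adjacent pairs in $S$. Let $m=\max_{S\neq\emptyset} e(S)/|S|$ and $\delta(S)=|S|-e(S)/m$. The threshold regime is $np^m\to t\in(0,\infty)$. We call a non-empty set \emph{densest} if $\delta(S)=0$. We call a set \emph{secondary} if it minimises $\delta$ among the sets that are not contained in the union of the densest sets. Under (\ref{model}) and (\ref{pos}) we prove the following.
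\begin{itemize}
\item The subsequential limit laws of the count divided by its mean are compound Poisson for every $t$ if and only if the densest sets have a common vertex (Theorem \ref{thmA}). For balanced $G$, this also settles approximation in total variation at the threshold.
\item For connected $G$, the count can be approximated by compound Poisson laws in Kolmogorov distance, for every sequence $p\to0$, if and only if the densest and the secondary sets all have a common vertex (Theorem \ref{thmB}).
\item The latter condition holds for every connected motif with at most nine vertices. Both conditions fail for two copies of $K_4$ joined by a path with three edges (Corollary \ref{nine}).
\end{itemize}
For $\mathscr{G}(n,p)$, sufficiency in the first statement is implicit in \cite{bw89,j87}. To our knowledge, its converse and the second statement are new even in $\mathscr{G}(n,p)$. We do not obtain rates of convergence, and we do not characterise approximation in total variation for unbalanced graphs.

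The main difficulty is necessity. For some disconnected graphs the limit is a product of independent Poisson variables (see \cite[Section 3.3]{jlr}), and such products need not be infinitely divisible \cite{rss}. In a connected graph, however, the parts that join the densest sets add further randomness, and this can restore infinite divisibility. Indeed, Proposition \ref{small} shows that the ten-vertex graph does have a compound Poisson limit in $\mathscr{G}(n,p)$ when $t$ is small. We find the obstruction at large $t$, far in the lower tail, where the distribution breaks up into separated bumps. There the would-be L\'evy measure can be computed up to errors smaller than any power of $t$, which is accurate enough to show that it cannot be non-negative.

Section \ref{sec2} fixes notation and collects the inequalities that we use. Section \ref{sec3} treats limit laws at the threshold, and Section \ref{sec4} treats the Kolmogorov distance. Section \ref{sec5} contains the results on small motifs and small $t$.

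\section{The setup}\label{sec2}

\subsection{Subgraph counts in the SBMM}

Let $G$ be a fixed loopless multigraph with vertex set $V\ne\emptyset$ and no isolated vertices. Let $E$ be its set of adjacent pairs, $g_e$ the multiplicity of $e\in E$, and $a(G)$ the number of vertex permutations preserving all multiplicities. The simple graph $(V,E)$ is the \emph{skeleton} of $G$. For $A\subseteq V$, a \emph{map of $A$} is an injection $\phi:A\to\{1,\ldots,n\}$. It \emph{uses} the pairs $\phi(e)$ with $e\in E$, $e\subseteq A$, and it is \emph{present} if
\[
I_\phi=\prod_{e\in E,\ e\subseteq A}\binom{Y_{\phi(e)}}{g_e}
\]
is positive. The number of copies of $G$, counted as in \cite{cgr}, is
\[
W=\frac1{a(G)}\sum_{\text{maps $\phi$ of $V$}}I_\phi .
\]
Positive constants $c,C$ may depend on $G,f,\kappa$ and may change from line to line.

\subsection{Densest and secondary sets}

The function $\delta(S)=|S|-e(S)/m$ is non-negative and satisfies
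\begin{equation}\label{submod}
\delta(S\cup T)+\delta(S\cap T)\le\delta(S)+\delta(T).
\end{equation}
Hence unions and non-empty intersections of densest sets are densest.

\begin{definition}
A minimal densest set is a \emph{core}. We write $R_1,R_2,\ldots$ for the cores, $R$ for their union, $V^*$ for the union of all densest sets, and $v=|V^*|$. We call $G$ \emph{balanced} if $V^*=V$. Otherwise we let
\[
\gamma=\min\{\delta(S):S\not\subseteq V^*\}>0,
\]
and call the minimisers \emph{secondary sets}. A balanced $G$ has no secondary sets.
\end{definition}

Each core is connected and has at least two vertices. Distinct cores are disjoint and, since $\delta\ge0$, no edge joins them. Thus the densest sets have a common vertex exactly when there is only one core.

If $S$ is secondary, then (\ref{submod}) gives $\delta(S\cup V^*)=\gamma$ and $\delta(S\cap V^*)=0$. So the densest and secondary sets have a common vertex exactly when
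\begin{equation}\label{cond}
\text{$G$ has one core, and no secondary set is disjoint from $V^*$.}
\end{equation}
If $G$ is connected and unbalanced, then adding a neighbouring vertex to $V^*$ shows that
\begin{equation}\label{gam}
\gamma\le1-1/m<1.
\end{equation}

\subsection{Compound Poisson laws}

The compound Poisson law with finite L\'evy measure $\nu$ is the law of the sum of the points of a Poisson process with intensity $\nu$. We use this notion on $\mathbb{R}$ and on $\mathbb{R}^2$. Weak limits of such laws are infinitely divisible, and an infinitely divisible law on $[0,\infty)$ with an atom at $0$ is compound Poisson \cite{svh}. If $X\ge0$ is compound Poisson and $q$ is the restriction of $\LL(X)/\PP(X=0)$ to $(0,\infty)$, then
\begin{equation}\label{qnu}
q=\sum_{l\ge1}\nu^{*l}/l!.
\end{equation}
Let $d_K$ be the supremum distance between distribution functions. We write $\Delta(W)$ for the infimum of $d_K(\LL(W),\Pi)$ over all compound Poisson laws $\Pi$ on the non-negative integers, including the unit mass at $0$.

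\subsection{Four standard estimates}

Here the classes are given, so that the multiplicities are independent. To \emph{plant} a multigraph on a vertex set $U$ is to prescribe the multiplicities of all pairs inside $U$. The other pairs are called \emph{random}.

\emph{Counting.} Let $|U|$ be bounded and $S\subseteq A\subseteq V$. There are $O(n^{|A|-|S|})$ maps of $A$ with $\phi^{-1}(U)=S$, and each uses $e(A)-e(S)$ pairs not inside $U$. Whatever the multiplicities inside $U$, the conditional mean of $\sum I_\phi$ over these maps is therefore at most
\begin{equation}\label{count}
Cn^{|A|-|S|}p^{e(A)-e(S)}=C(np^m)^{(e(A)-e(S))/m}\,n^{\delta(A)-\delta(S)}.
\end{equation}

\emph{Cumulants.} If $\phi_1,\ldots,\phi_j$ together use $l$ random pairs, then the joint cumulant of $I_{\phi_1},\ldots,I_{\phi_j}$ is $O(p^l)$. It vanishes unless the maps can be ordered so that each one after the first shares a random pair with an earlier one. As in \cite{r88}, we bound cumulants of sums by applying (\ref{count}) to the maps in this order, each time including the images of the earlier maps in $U$.

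\emph{Newman's inequality} \cite{newman}. If $A\pm F$ and $A'\pm F'$ are non-decreasing functions of the multiplicities, then
\begin{equation}\label{newman}
|\Cov(F,F')|\le\Cov(A,A').
\end{equation}
Indeed, $2\Cov(A,A')\pm2\Cov(F,F')=\Cov(A+F,A'\pm F')+\Cov(A-F,A'\mp F')$, which is non-negative by Harris's inequality. Up to a constant factor, $F$ can be any Lipschitz function of a non-decreasing $A$. If $A$ is a sum of non-decreasing terms with values in a fixed finite set, then $F$ can also be, up to a constant factor, the indicator of any event determined by those terms.

\emph{Janson's inequality} \cite{j90}. Select pairs independently. Let $Z=\sum_i Z_i$, where $Z_i$ indicates that all pairs in a given non-empty set $E_i$ are selected. Then
\begin{equation}\label{janson}
\PP(Z\le\E Z/2)\le\exp\bigg(-\frac{(\E Z)^2}{8\sum_{(i,j):E_i\cap E_j\ne\emptyset}\E Z_iZ_j}\bigg).
\end{equation}

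\section{Compound Poisson approximation in the SBMM: limit laws at the threshold}\label{sec3}

\begin{theorem}\label{thmA}
Assume (\ref{model}) and (\ref{pos}), and let $np^m\to t\in(0,\infty)$.
\begin{enumerate}
\item[(a)] If $G$ has one core, then every subsequential limit law of $W/\E W$ is compound Poisson.
\item[(b)] If $G$ has at least two cores, then there is $t_0=t_0(G,f,\kappa)$ such that, for $t>t_0$, no subsequential limit law of $W/\E W$ is infinitely divisible.
\end{enumerate}
If $G$ is balanced, then the total variation distance from $\LL(W)$ to the compound Poisson family tends to $0$ in case (a), and has positive lower limit in case (b) with $t>t_0$.
\end{theorem}

The last sentence follows from (a) and (b), because for balanced $G$ the variable $W$ is integer-valued and its mean has a finite positive limit.

\subsection{Seeds and clumps}\label{seeds}

Assume that $np^m\to t$, and put $b_n=n^{|V|-v}p^{e(V)-e(V^*)}/a(G)$. Then $\E W/b_n$ has a finite positive limit.

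We first fix the class sizes. The SBMM can be coupled with a model having deterministic class sizes $nf_a+O(1)$, so that the two agree outside a vertex set which is determined by the classes and has expected size $O(n^{1/2})$. The two counts differ by $O(b_nn^{-1/2})$ in $L^1$. With probability $1-o(1)$, no present map of $V^*$ in either model meets the exceptional set. We therefore work with deterministic classes.

For a map $\phi$ of $V^*$, let $\mathrm{ext}(\phi)$ be the sum, over its extensions $\psi$ to $V$, of $\prod_{e\not\subseteq V^*}\binom{Y_{\psi(e)}}{g_e}$, divided by $a(G)b_n$. Then $W/b_n=\sum_\phi I_\phi\,\mathrm{ext}(\phi)$, and $\mathrm{ext}(\phi)$ is independent of $I_\phi$. Its mean is $\beta(\phi)+O(1/n)$, where $\beta(\phi)>0$ depends only on the classes of the vertices $\phi(x)$. It equals $1$ if $G$ is balanced, and otherwise has variance $O(n^{-\gamma})$ by (\ref{count}). Since $\sum_\phi\E I_\phi=O(1)$,
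\begin{equation}\label{WX}
\E|W/b_n-X_n|\to0,\quad\text{where}\quad X_n=\sum_\phi w(\phi),\quad w(\phi)=\beta(\phi)I_\phi.
\end{equation}
The weights $w(\phi)$ lie in a fixed finite set. Let $\Gamma$ be the additive semigroup that they generate, including $0$. It has finitely many points in each bounded interval.

The \emph{configuration} $\CC_n$ is the family of present maps of $V^*$, with their weights and the classes of their vertices, up to relabelling of vertices. It takes values in a countable set, is tight as $n\to\infty$, and determines $X_n$.

A \emph{seed} is the image of a present map of a core. Its \emph{type} is the isomorphism class of the multigraph induced on it, with classes included. If two distinct seeds meet, then their intersection is a non-empty proper subset of at least one of them. Such subsets of a core have $\delta>0$, so by (\ref{count}) the expected number of these pairs tends to $0$. An additional adjacent pair inside a seed, or between two seeds, costs a factor $p$. Hence, with probability $1-o(1)$, the seeds are disjoint and non-adjacent, and each has the skeleton of a core.

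Let $\TT$ be the finite set of possible types having the skeleton of a core. Let $\TT_i\subseteq\TT$ consist of the types that can be the image of a present map of $R_i$; it is non-empty by (\ref{pos}). Overlapping seeds also contribute $o(1)$ to factorial moments. The numbers of seeds of the various types therefore converge jointly to independent Poisson variables $N=(N_\tau)_{\tau\in\TT}$, with means
\[
y_\tau=a_\tau t^{|\tau|}.
\]
Here $|\tau|$ is the number of vertices, and $a_\tau>0$ does not depend on $t$.

For a vector $k=(k_\tau)$, plant $k_\tau$ seeds of each type $\tau$, disjoint and non-adjacent, and let $U$ be their union. An \emph{assignment} is a present map $\alpha$ of $R$ sending each core onto a planted seed. A map of $V^*$ is \emph{admissible} if it extends an assignment and sends $V^*\setminus R$ outside $U$. Define $\CC_n^k$ and $X_n^k$ in this planted model as before, using only the admissible maps.

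\begin{lemma}\label{plant}
For each $k$ and each configuration $\zeta$, the probability that the vector of seed counts is $k$ and that $\CC_n=\zeta$ equals $\PP(N=k)\PP(\CC_n^k=\zeta)+o(1)$.
\end{lemma}

\begin{proof}
In the planted model, let $M$ count the present maps of cores whose images are not inside $U$. Sum over the placements of the seeds, which are all equivalent by symmetry. The probability in question is then $A_n\PP(M=0,\CC_n=\zeta)+o(1)$, computed in the planted model, where $A_n=O(1)$ and $A_n\PP(M=0)\to\PP(N=k)$.

On $\{M=0\}$, each present map $\phi$ of $V^*$ extends an assignment. Suppose that $S=\phi^{-1}(U)$ is larger than $R$. No edge of $G$ joins $S\setminus R$ to $R$, because the planted seeds are non-adjacent. As $S\setminus R$ contains no core, $\delta(S)=\delta(S\setminus R)>0$. By (\ref{count}), the expected number of such maps is $o(1)$. So we may replace $\CC_n$ by $\CC_n^k$.

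By (\ref{newman}), it remains to show that $\Cov(M,X_n^k)\to0$. The admissible maps have bounded total expected weight. Fix one of them, $\phi$, and consider the maps $\chi$ of a core that share a random pair with it. Those with a vertex outside $U\cup\phi(V^*)$ contribute $o(1)$, by (\ref{count}). There are $O(1)$ others. Each of these contributes $O(p)$, unless it uses only planted edges and pairs used by $\phi$. Those edges form the disjoint union of the skeleton on $V^*$ and the skeletons of the unused seeds. A copy of the skeleton of a core in this graph is a minimal densest set, and hence a planted seed. It uses no random pair, so this case does not occur.
\end{proof}

Every subsequence has a further subsequence along which all the $\CC_n^k$ converge in law. We fix such a subsequence and write $X^k$ for the limit of $X_n^k$. All moments converge as well, since they are bounded by (\ref{count}). By (\ref{WX}) and Lemma \ref{plant}, $W/b_n$ converges in law to the mixture $X=X^N$.

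Write $X_n^k=\sum_\alpha X_{n,\alpha}$, according to the assignment that is extended. Then $\E X_{n,\alpha}\to c_\alpha t^{v-|R|}$, where $c_\alpha$ belongs to a fixed finite set of positive numbers. It is determined by the types of the seeds of $\alpha$ and the way the cores are mapped onto them. Put $\mu_k=\E X^k$ and $k(i)=\sum_{\tau\in\TT_i}k_\tau$. If an assignment exists, then
\begin{equation}\label{muk}
c\,t^{v-|R|}\prod_ik(i)\le\mu_k\le C\,t^{v-|R|}\prod_ik(i).
\end{equation}
For the lower bound, keep a given assignment on the cores with $k(i)\le2v$, and choose seeds for the other cores one at a time.

\begin{lemma}\label{est}
For $t\ge1$ the following hold, with constants independent of $t$, $k$ and the subsequence.
\begin{enumerate}
\item[(i)] $\|X^k-\mu_k\|_{2l}\le C_l\,t^{-1/2}\mu_k$ for every integer $l\ge1$.
\item[(ii)] $\PP(X^k<c\mu_k)\le\exp(-ct\min_ik(i))$.
\item[(iii)] Let $N'$ have independent Poisson coordinates with arbitrary means $y'=(y'_\tau)$. Then $M_1(y')=\E X^{N'}$ and $M_2(y')=\Var X^{N'}$ are polynomials in $y'$, and their non-zero coefficients are at least $c$. A monomial $\prod_\tau (y'_\tau)^{j_\tau}$ occurs in $M_2$ whenever two assignments with a common seed can together use exactly $j_\tau$ seeds of each type $\tau$.
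\end{enumerate}
\end{lemma}

\begin{proof}
(i) Consider the $j$th cumulant of $X_{n,\alpha}$. For each map after the first, (\ref{count}) applies with $A=V^*$ and $S\supsetneq R$, and its limit is at most $Ct^{v-|R|-1}$. The cumulant is thus at most $C_jt^{j(v-|R|)-(j-1)}+o(1)$ in absolute value. Expressing central moments through cumulants gives $\|X_{n,\alpha}-\E X_{n,\alpha}\|_{2l}\le C_lt^{v-|R|-1/2}+o(1)$. Now sum over $\alpha$.

(ii) Let $\phi,\phi'$ be admissible, and let $S$ be the set of vertices that $\phi'$ sends into the image of $\phi$. Suppose that $S\ne\emptyset$. Each core lies in $S$ or is disjoint from it. An edge in $V^*$ which lies neither in $S$ nor in $R\setminus S$ is sent by $\phi'$ to a random pair not used by $\phi$. Given $\phi$, the multiplicities that it uses, $S$, and the assignment of $\phi'$, the expected total weight of such maps $\phi'$ is therefore at most
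\begin{equation}\label{overlap}
Cn^{v-|S\cup R|}p^{e(V^*)-e(S)-e(R\setminus S)}\longrightarrow
\begin{cases}Ct^{v-|S\cup R|}&\text{if $S$ is densest,}\\0&\text{otherwise.}\end{cases}
\end{equation}

If $V^*=R$ or $\mu_k=0$, then $X^k$ is constant and (ii) is trivial. Otherwise let $Z$ count the admissible maps all of whose random pairs have multiplicity at least $g^*$. Then $X_n^k\ge cZ$, and $\lim\E Z$ lies between $c\mu_k$ and $C\mu_k$. If two maps share a random pair, then $S\not\subseteq R$. If $S$ is also densest, then it contains a core, for which there are only boundedly many choices of seed. By (\ref{muk}) and (\ref{overlap}), the sum in (\ref{janson}) is at most $C\mu_k^2/(t\min_ik(i))+o(1)$. This proves (ii).

(iii) Summing over the patterns in which two maps can overlap shows that $\E X_{n,\alpha}X_{n,\alpha'}$ converges. The limit depends only on $t$ and on how $\alpha,\alpha'$ sit in their seeds. It is at least $c$, by the contribution of the maps that are disjoint outside $U$. If $\alpha,\alpha'$ have no common seed, then $S$ contains no core, and (\ref{overlap}) shows that the limit is the product of the limiting means.

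The expected number of ordered tuples of distinct seeds with types $\tau_1,\ldots,\tau_l$ is $y'_{\tau_1}\cdots y'_{\tau_l}$. This gives the assertion for $M_1$. It also shows that the pairs of assignments without a common seed contribute exactly $M_1^2$ to the second moment. The remaining pairs give $M_2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}(a)]
With one core, each admissible map is attached to one seed. Call the configuration of the present admissible maps at a seed its \emph{clump}. By (\ref{overlap}), the expected total weight of intersecting pairs of maps at different seeds tends to $0$. So different clumps are vertex-disjoint with probability $1-o(1)$, and by (\ref{newman}) they are asymptotically independent. Excluding boundedly many vertices changes the law of a clump by $o(1)$, so its limit law depends only on the type of its seed.

By Lemma \ref{plant}, the limit of $\CC_n$ is therefore the disjoint union of the points $\zeta$ of a Poisson process of clumps. Its intensity $\Lambda$ is the sum over $\tau$ of $y_\tau$ times the limit law of the clump at a seed of type $\tau$. If $\xi(\zeta)$ denotes the total weight of $\zeta$, then
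\begin{equation}\label{clumps}
X=\sum_\zeta\xi(\zeta),
\end{equation}
which is compound Poisson.
\end{proof}

\subsection{The lower tail}

We now let $t\to\infty$. A quantity is \emph{negligible} if it is $O(t^{-A})$ for every $A$, uniformly over the subsequence chosen for each $t$. For events this refers to the probability, and for signed measures to the total variation norm.

Let $\lambda_i=\sum_{\tau\in\TT_i}y_\tau$ be the mean of $N(i)$, and let $\lambda=\min_i\lambda_i$. For large $t$ the minimising indices do not depend on $t$, and $\lambda$ is a constant multiple of $t^s$, where $s=\min_i|R_i|$. A \emph{bottleneck} is a set $B=\TT_i$ with $\lambda_i=\lambda$. Let $r(B)$ be the number of cores $R_i$ with $\TT_i=B$. By minimality, every other core has an available type outside $B$. Put
\[
r=\max_Br(B),\qquad L=t^{v-rs}.
\]
For $j=(j_\tau)_{\tau\in B}$, write $|j|=\sum j_\tau$ and $y^j/j!=\prod y_\tau^{j_\tau}/j_\tau!$. Let $X^{B,j}$ have the law of $X/L$ conditional on $N_\tau=j_\tau$ for all $\tau\in B$. The next lemma says that $X$ is very small essentially only when some bottleneck is almost empty.

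\begin{lemma}\label{tail}
For each fixed $H>0$ and each sufficiently large fixed $J$, the measure
\begin{equation}\label{taileq}
\mathrm{e}^{\lambda}\LL(X/L)-\sum_B\sum_{|j|\le J}\frac{y^j}{j!}\LL(X^{B,j})
\end{equation}
is negligible on $[0,H]$.

If $|j|<r(B)$, then $X^{B,j}=0$. If $j$ is fixed and $|j|\ge r(B)$, then there is a number $\theta_B(j)\ge c|j|^{r(B)}$, independent of $t$, such that outside a negligible event
\begin{equation}\label{bump}
\big|t^{-(r-r(B))s}X^{B,j}-\theta_B(j)\big|\le t^{-1/4}.
\end{equation}
If $r(B)=1$, then $\theta_B(j)=\sum_{\tau\in B}j_\tau\theta_{B,\tau}$ with all $\theta_{B,\tau}>0$. Each moment of $X^{B,j}$ is bounded by a power of $t$.
\end{lemma}

\begin{proof}
Call an event \emph{rare} if its probability is $\mathrm{e}^{-\lambda}$ times a negligible quantity. Fix a small $\epsilon>0$. If $N(i)\ge\epsilon\lambda_i$ for all $i$, then $\mu_N\ge c_\epsilon t^v$ by (\ref{muk}). By Lemma \ref{est}(ii), the conditional probability that $X\le HL$ is then at most $\mathrm{e}^{-c\epsilon t\lambda}$. So this part of $\{X\le HL\}$ is rare.

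The Chernoff bound gives
\[
\PP(N(i)<\epsilon\lambda_i)\le\exp\{-(1-\epsilon\log(\mathrm{e}/\epsilon))\lambda_i\}.
\]
For small $\epsilon$, this event is rare unless $B=\TT_i$ is a bottleneck. In that case let $\mathcal{E}_B$ be the event that $N_\tau\ge y_\tau/2$ for all $\tau\notin B$. It is independent of $N(i)$ and fails with probability at most $C\mathrm{e}^{-c\lambda}$. Hence $\{N(i)<\epsilon\lambda\}\setminus\mathcal{E}_B$ is also rare when $\epsilon$ is small.

Suppose that $\mathcal{E}_B$ holds and $N(i)=l$, where $r\le J<l<\epsilon\lambda$. Then an assignment exists, $\min_{i'}N(i')\ge cl$, and
\[
\mu_N\ge c\,l^{r(B)}t^{v-r(B)s}\ge c\,lL.
\]
If $J$ is large in terms of $H$, Lemma \ref{est}(ii) bounds the probability of this part of $\{X\le HL\}$ by $\mathrm{e}^{-\lambda}\sum_{l>J}\lambda^l\mathrm{e}^{-ctl}$, so it is rare. Thus, outside a rare event, $X\le HL$ implies that some bottleneck has at most $J$ seeds. For two distinct bottlenecks to have at most $J$ seeds each is rare, since neither contains the other. This proves the assertion about (\ref{taileq}).

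If $|j|<r(B)$, there is no assignment. Let $|j|\ge r(B)$. Outside a negligible event, $N_\tau=y_\tau(1+O(t^{-1/3}))$ for all $\tau\notin B$. The assignments which use exactly $r(B)$ seeds with types in $B$ then contribute $t^{v-r(B)s}(\theta_B(j)+O(t^{-1/3}))$ to $\mu_N$. Here $\theta_B(j)$ is a sum, over ordered $r(B)$-tuples of distinct seeds among the $|j|$ given ones, of positive constants depending on their types. The other assignments contribute $O(t^{v-(r(B)+1)s})$. Lemma \ref{est}(i) and Markov's inequality now give (\ref{bump}). The moment bound follows from Lemma \ref{est}(i) and (\ref{muk}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}(b)]
Suppose that there are arbitrarily large $t$ for which some limit $X$ is infinitely divisible. As $\PP(X=0)\ge\mathrm{e}^{-\lambda}$, the variable $X/L$ is compound Poisson. Let $\nu$ and $q$ be its measures in (\ref{qnu}).

\smallskip
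\emph{Case 1: $r\ge2$.} By Lemma \ref{tail}, $1\le\mathrm{e}^\lambda\PP(X=0)\le C\lambda^{r-1}$. Let $\theta$ be the least value of $\theta_B(j)$ with $r(B)=r$ and $|j|\ge r$. Then $q((0,3\theta/4))$ is negligible and $q((0,5\theta/4])\ge c\lambda$. A sum of jumps which is at most $5\theta/4$ contains at most one jump of size $3\theta/4$ or more, so
\[
1+q((0,5\theta/4])\le\mathrm{e}^{\nu((0,3\theta/4))}\big(1+\nu([3\theta/4,5\theta/4])\big).
\]
Since $\nu\le q$, it follows that $\nu([3\theta/4,5\theta/4])\ge c\lambda$. By (\ref{qnu}), $q((0,2l\theta])\ge(c\lambda)^l/l!$ for each fixed $l$.

On the other hand, $\theta_B(j)\ge c|j|^r$ when $r(B)=r$, and the bottlenecks with $r(B)<r$ put negligible mass on $(0,2l\theta]$. Lemma \ref{tail} therefore gives $q((0,2l\theta])\le C_l\lambda^{Cl^{1/r}}$, with $C$ independent of $l$. Fixing $l>Cl^{1/r}$ and letting $t\to\infty$ gives a contradiction.

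\smallskip
\emph{Case 2: $r=1$.} Let $\langle\cdot\rangle$ denote the uniform average over the bottlenecks. Let $\Theta$ be the set of non-empty finite sums of the numbers $\theta_{B,\tau}$, and let $\theta_+$ be the largest $\theta_{B,\tau}$. For $x\in\Theta$, define measures $q_x$ and signed measures $\nu_x$ by
\[
q_x=\bigg\langle\sum_{j:\,\theta_B(j)=x}\frac{y^j}{j!}\LL(X^{B,j})\bigg\rangle,\qquad
\sum_{x\in\Theta}\nu_xz^x=\log\bigg(1+\sum_{x\in\Theta}q_xz^x\bigg).
\]
The second identity is between formal series in $z$. Measures are multiplied by convolution, and $1$ is the unit mass at $0$. As $\Theta$ is locally finite, each $\nu_x$ is a fixed polynomial in the $q_{x'}$. By Lemma \ref{tail},
\begin{equation}\label{local}
\int_{|w-x|>C_xt^{-1/4}}(1+w^2)\,|\nu_x|(dw)\quad\text{is negligible.}
\end{equation}

Fix $H>0$ with $H\notin\Theta$. We claim that $\nu-\sum_{x<H}\nu_x$ is negligible on $[0,H]$. Work in the Banach algebra of signed measures on $[0,H]$, with convolution restricted to this interval. Measures supported away from $0$ are nilpotent there, and (\ref{qnu}) gives $\nu=\log(1+q)$. Let $q^\circ$ be the sum over $x<H$ of the restrictions of $q_x$ to $[x-t^{-1/4},x+t^{-1/4}]$. By Lemma \ref{tail}, $\mathrm{e}^\lambda\PP(X=0)$ differs negligibly from the number of bottlenecks, and so $q-q^\circ$ is negligible. The inverse of $1+q^\circ$ is a polynomial of bounded degree in $q^\circ$, so its norm is at most a power of $t$. Hence
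\[
\nu-\log(1+q^\circ)=\log\big(1+(q-q^\circ)*(1+q^\circ)^{-1}\big)
\]
is negligible. Expanding $\log(1+q^\circ)$ proves the claim.

The $\nu_x$ are concentrated near distinct points, and $\nu\ge0$. Since $H$ can be arbitrarily large, we conclude that
\begin{equation}\label{negpart}
\text{for each fixed $x\in\Theta$, the negative part of $\nu_x$ is negligible.}
\end{equation}

The moments of $\nu_x$ of orders $0$, $1$ and $2$ can be computed exactly. Put $P_B(z)=\sum_{\tau\in B}a_\tau z^{\theta_{B,\tau}}$. For $i=1,2$, let $M_{i,B}(z)=L^{-i}M_i(y')$, where $y'_\tau=y_\tau z^{\theta_{B,\tau}}$ for $\tau\in B$ and $y'_\tau=y_\tau$ otherwise. By the definitions of $M_1$ and $M_2$, we have, as formal series modulo $u^3$,
\begin{equation}\label{gf}
\sum_{x\in\Theta}z^x\int\mathrm{e}^{uw}\nu_x(dw)=\log\Big\langle\exp\Big\{t^sP_B(z)+uM_{1,B}(z)+\tfrac12u^2M_{2,B}(z)\Big\}\Big\rangle.
\end{equation}

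Suppose first that the $P_B$ are not all equal. Let $\theta_0$ be the least exponent at which their coefficients differ, and let $\eta$ be the coefficient of $z^{\theta_0}$ for a uniformly chosen $B$. The variable $\eta$ is bounded and non-constant, so it has a negative cumulant $\chi_l$ of some order $l\ge2$. To see this, note that $\log\E\mathrm{e}^{u\eta}-u\E\eta$ is analytic near every real $u$. If its Taylor coefficients were non-negative, then its Taylor series would converge everywhere by Pringsheim's theorem. The function would then grow at least quadratically as $u\to\infty$, contradicting boundedness. Setting $u=0$ in (\ref{gf}) and expanding in cumulants shows that $\nu_{l\theta_0}$ has total mass
\[
\chi_l\,t^{sl}/l!+O(t^{s(l-1)}).
\]
This contradicts (\ref{negpart}).

So all $P_B$ are equal to some $P$, whose largest exponent is $\theta_+$. The right-hand side of (\ref{gf}) becomes
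\begin{equation}\label{gf2}
t^sP+u\langle M_{1,B}\rangle+\tfrac12u^2\Big\{\langle M_{2,B}\rangle+\big\langle(M_{1,B}-\langle M_{1,B}\rangle)^2\big\rangle\Big\}.
\end{equation}
For $x>\theta_+$, the total mass of $\nu_x$ is $0$. By (\ref{negpart}) and (\ref{local}), the measure $\nu_x$ and its first two moments are then negligible.

By Lemma \ref{est}(iii), the non-zero coefficients of $M_{i,B}$ are at least $cL^{-i}$. Looking at the first moments, we see that for large $t$ no $M_{1,B}$ has an exponent above $\theta_+$. The coefficient of $z^{2\theta_+}$ in the last average in (\ref{gf2}) is therefore an average of squares.

Finally, choose $B$ and $\tau\in B$ with $\theta_{B,\tau}=\theta_+$. Consider two assignments which send the unique core with $\TT_i=B$ to two different seeds of type $\tau$, and which agree on all other cores, using seeds with types outside $B$. They have a common seed, \emph{because $G$ has at least two cores}. Hence the coefficient of $z^{2\theta_+}$ in $M_{2,B}$ is at least $cL^{-2}$. The second moment of $\nu_{2\theta_+}$ is then at least $cL^{-2}$, which is not negligible. This contradiction completes the proof.
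\end{proof}

\begin{remark}
For simple $G$, Theorem \ref{thmA} also holds in the Poisson block model of Karrer and Newman \cite{kn11}, with means $p\,\omega_{a,b}$ and fixed $\omega_{a,b}>0$. Each multiplicity can be coupled to a Bernoulli variable of the same mean with $L^1$ error $O(p^2)$, and this changes $W$ by $O(p\,\E W)$ in $L^1$.
\end{remark}

\section{Compound Poisson approximation in the SBMM: the Kolmogorov distance}\label{sec4}

For unbalanced $G$, the law of $W$ at the threshold consists of narrow bumps near the points of $b_n\Gamma$. A limit law records only the masses of these bumps. Approximation in Kolmogorov distance must also reproduce their shapes, and these are governed by the secondary sets.

\begin{theorem}\label{thmB}
Assume (\ref{model}) and (\ref{pos}), and let $G$ be connected. If the densest and secondary sets of $G$ all have a common vertex, then $\Delta(W)\to0$ for every sequence $p\to0$. Otherwise there is $t_0=t_0(G,f,\kappa)$ such that $\liminf\Delta(W)>0$ whenever $np^m\to t\in(t_0,\infty)$.
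\end{theorem}

We first describe the bumps, using the notation of Section \ref{seeds}. For unbalanced $G$, put
\[
D_n=n^{\gamma/2}(W/b_n-X_n).
\]
For connected $G$, fixing the class sizes changes $D_n$ by $o(1)$ in probability, by (\ref{gam}).

\begin{lemma}\label{fine}
Let $G$ be connected and unbalanced, and let $np^m\to t\in(0,\infty)$. For maps $\phi,\phi'$ of $V^*$ there are numbers $\sigma(\phi,\phi')\ge0$, depending only on $t$, on the classes of their vertices and on which of these vertices coincide, with the following properties.
\begin{enumerate}
\item[(i)] We have $\sigma(\phi,\phi)>0$. For maps with disjoint images, $\sigma(\phi,\phi')>0$ if and only if some secondary set is disjoint from $V^*$. For $t\ge1$, the non-zero values lie in $[ct^{-|V|},C]$.
\item[(ii)] Let $\Sigma_n=\sum_{\phi,\phi'}w(\phi)w(\phi')\sigma(\phi,\phi')$, which is a function of $\CC_n$. Along a subsequence on which $\CC_n$ converges in law, let $(X,\Sigma)$ be the limit of $(X_n,\Sigma_n)$. Then $(X_n,D_n)$ converges in law to $(X,D)$, where $D=\Sigma^{1/2}Z$ and $Z$ is an independent standard normal variable.
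\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal{U}_n$ be the isomorphism class, with vertex classes, of the multigraph induced on the union of the images of the present maps of $V^*$. It is tight and determines $\CC_n$. Fix a possible value $\mathcal{U}$, with corresponding values $x$ of $X_n$ and $\Sigma(\mathcal{U})$ of $\Sigma_n$. Plant $\mathcal{U}$ on a set $U$, and let $M$ count the present maps of $V^*$ not inside $U$. By symmetry, for bounded $F$,
\[
\E[F(D_n);\,\mathcal{U}_n=\mathcal{U}]=A_n\,\E_{\rm planted}[F(D_n);\,M=0].
\]
Here $A_n$ is the expected number of induced copies of $\mathcal{U}$. It is $O(1)$ by repeated use of (\ref{count}), since $\mathcal{U}$ is covered by present maps of $V^*$.

In the planted model, let $W'$ be the part of $W$ coming from maps $\psi$ with $\psi^{-1}(U)=V^*$. Then $\E W'/b_n=x+O(1/n)$. The maps with $\psi^{-1}(U)\supsetneq V^*$ contribute $O(b_nn^{-\gamma})$ to $\E W$. So on $\{M=0\}$, the variable $D_n$ differs by $o(1)$ in probability from
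\[
D'_n=n^{\gamma/2}(W'-\E W')/b_n.
\]

Consider extensions of $\phi$ and $\phi'$ that share $j\ge1$ random pairs. Let $T\subseteq V\setminus V^*$ index, in the first extension, the shared vertices outside $U$. A given overlap pattern contributes
\[
w(\phi)w(\phi')\,(c'+o(1))\,t^{-j/m}\,n^{\gamma-|T|+j/m}
\]
to $\Var D'_n$, where $c'>0$ depends only on the pattern and on the classes in $\phi,\phi'$. We have $|T|-j/m\ge\delta(T\cup V^*)\ge\gamma$. Define $\sigma(\phi,\phi')$ as the sum of $c't^{-j/m}$ over the patterns with $|T|-j/m=\gamma$. Then $\Var D'_n\to\Sigma(\mathcal{U})$.

If $\phi=\phi'$, equality is attained by extensions that agree on $S\cup V^*$, with $S$ secondary, and are otherwise disjoint. If the images of $\phi,\phi'$ are disjoint, then $j\le e(T)$, with equality when the extensions agree on $T$. In that case $\sigma(\phi,\phi')>0$ exactly when some $T\subseteq V\setminus V^*$ has $\delta(T)=\gamma$. In both situations the required pattern has $j\ge1$, because $\gamma<1$. This proves (i).

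By (\ref{count}), the $l$th cumulant of $W'$ is $O(b_n^ln^{-(l-1)\gamma})$. Thus the cumulants of $D_n'$ of order $l\ge3$ tend to $0$, and $D'_n$ converges to $N(0,\Sigma(\mathcal{U}))$. Moreover $\E M=O(1)$. Given a map counted by $M$, the terms of $W'$ that share a vertex outside $U$ with it have conditional mean $O(b_nn^{-\gamma})$. So $\Cov(M,D'_n)=O(n^{-\gamma/2})$. By (\ref{newman}), the event $\{M=0\}$ is asymptotically independent of $D'_n$. Summing over $\mathcal{U}$ gives (ii).
\end{proof}

\begin{lemma}\label{twoscale}
Along a subsequence as in Lemma \ref{fine}(ii), $\Delta(W)\to0$ if and only if $(X,D)$ is compound Poisson on $\mathbb{R}^2$.
\end{lemma}

\begin{proof}
For $w\ge0$, write $w/b_n=x+n^{-\gamma/2}d$, where $x$ is the nearest point of $\Gamma$ (the smaller one in a tie), and put $T_n(w)=(x,d)$. Then $T_n(W)$ converges in law to $(X,D)$. Since $X_n=0$ implies $W=0$, we also have $\PP(W=0)\to\PP(X=0)>0$.

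The inverse image under $T_n$ of $\{x\}\times(-\infty,d]$ is an interval. Given $X=x>0$, the law of $D$ is continuous, since then $\Sigma>0$. Convergence to a continuous distribution function is uniform. It follows that non-negative variables $\widetilde W_n$ satisfy $d_K(\LL(\widetilde W_n),\LL(W))\to0$ if and only if
\begin{equation}\label{equiv}
T_n(\widetilde W_n)\to(X,D)\text{ in law}\quad\text{and}\quad\PP(\widetilde W_n=0)\to\PP(X=0).
\end{equation}

Suppose that $(X,D)$ is compound Poisson. Its jumps $(x,d)$ have $x\in\Gamma\setminus\{0\}$, since $D=0$ when $X=0$. Replace each jump by $\max\{0,\lfloor b_n(x+n^{-\gamma/2}d)\rfloor\}$, and let $\widetilde W_n$ be the sum. As $b_n$ has order $n^{\delta(V)}$ and $\delta(V)\ge\gamma$, we have $b_nn^{-\gamma/2}\to\infty$. So (\ref{equiv}) holds.

Conversely, let (\ref{equiv}) hold for compound Poisson $\widetilde W_n$ with L\'evy measures $\nu_n$. By (\ref{qnu}), $\nu_n\le\LL(\widetilde W_n)/\PP(\widetilde W_n=0)$. The measures $\nu_n\circ T_n^{-1}$ are thus bounded and tight, and they converge along a further subsequence. Because $\Gamma$ is a locally finite semigroup, $T_n(\widetilde W_n)$ equals the sum of the images of the jumps with probability $1-o(1)$. Hence $(X,D)$ is compound Poisson.
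\end{proof}

Above the threshold we use asymptotic normality. For simple graphs this is known in $\mathscr{G}(n,p)$ \cite{r88} and in sparse graphon models \cite{cccb}. We include the argument, which separates the randomness of the edges from that of the classes as in \cite{cccb}, in order to cover multiple edges.

\begin{lemma}\label{above}
If $p\to0$ and $np^m\to\infty$, then $\Delta(W)\to0$.
\end{lemma}

\begin{proof}
Let $\mu=\E W$ and $\Phi=\min\{n^{|S|}p^{e(S)}:e(S)\ge1\}$. Then $\Phi\to\infty$ and $\Phi\le n^2p=o(n^2)$. Given the classes, the $l$th cumulant of $W$ is $O(\mu^l\Phi^{1-l})$, by (\ref{count}).

The conditional variance is a sum over patterns of two maps sharing a pair. By the law of large numbers for the class sizes, each pattern contributes a positive constant times a monomial in $n$ and $p$, up to a factor tending to $1$ in probability. So the conditional variance is asymptotic to a deterministic $\sigma_1^2$ of order $\mu^2/\Phi$. Also $\sigma_1^2\ge(1-o(1))\mu$, since, given the classes, $W$ is a sum of positively correlated, non-negative integer-valued variables with uniformly small means.

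The conditional mean is a multiple of a $U$-statistic of the classes $c_1,\ldots,c_n$, with a fixed bounded kernel. By Hoeffding's decomposition it equals $\mu(1+n^{-1}\sum_ih(c_i)+O_P(1/n))$, for a fixed centred function $h$, possibly zero. Since $\mu/n=o(\sigma_1)$, the variable $(W-\mu)/\sigma$ is asymptotically standard normal, where $\sigma^2=\sigma_1^2+\mu^2\Var h(c_1)/n=o(\mu^2)$.

Let $\rho=\max\{1,\sigma^2/\mu\}$. There is a compound Poisson law with jumps $\lfloor\rho\rfloor$ and $\lfloor\rho\rfloor+1$, mean $\mu$ and variance $\rho\mu\sim\sigma^2$. Its jumps are $o(\sigma)$, so it has the same normal limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
By passing to subsequences, we may assume that $np^m\to t\in[0,\infty]$. If $t=0$, then $W=0$ with probability $1-o(1)$. If $t=\infty$, Lemma \ref{above} applies. Let $0<t<\infty$. If $\Delta(W)\to0$ along a subsequence, then the limit laws of $W/\E W$ along it are infinitely divisible. Theorem \ref{thmA} therefore settles the case of several cores. It also settles the balanced case.

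It remains to treat unbalanced $G$ with one core. Pass to a subsequence as in Section \ref{seeds}. In terms of the Poisson process of clumps in (\ref{clumps}),
\[
\Sigma=\sum_\zeta\Sigma(\zeta)+\sum_{\zeta\ne\zeta'}\Sigma(\zeta,\zeta').
\]
The first sum collects the pairs of maps within a clump. The second runs over ordered pairs of distinct points of the process and collects the pairs of maps in different clumps.

If (\ref{cond}) holds, the second sum vanishes by Lemma \ref{fine}(i). Then $(X,D)$ has the law of $\sum_\zeta(\xi(\zeta),\Sigma(\zeta)^{1/2}Z_\zeta)$, with independent standard normal $Z_\zeta$. This is compound Poisson, and Lemma \ref{twoscale} gives $\Delta(W)\to0$.

If (\ref{cond}) fails, then $\Sigma(\zeta,\zeta')\ge ct^{-|V|}\xi(\zeta)\xi(\zeta')$ for $t\ge1$. By Lemma \ref{twoscale}, it suffices to show that $(X,D)$ is not compound Poisson for large $t$. Suppose that it is, with L\'evy measure $\nu$. Tilting its law by $\mathrm{e}^{-uX}$, $u>0$, replaces $\nu$ by $\mathrm{e}^{-ux}\nu$ and $\Lambda$ by $\mathrm{e}^{-u\xi}\Lambda$. Computing the tilted variance of $D$ in both descriptions gives
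\[
\int d^2\,\mathrm{e}^{-ux}\,\mathrm{d}\nu=\int\Sigma(\zeta)\mathrm{e}^{-u\xi(\zeta)}\,\mathrm{d}\Lambda+\iint\Sigma(\zeta,\zeta')\mathrm{e}^{-u(\xi(\zeta)+\xi(\zeta'))}\,\mathrm{d}\Lambda\,\mathrm{d}\Lambda,
\]
where $(x,d)$ denotes the variable of $\nu$.

By Lemma \ref{est}(i), the weight of the clump at a seed of type $\tau$ is $t^{v-|R|}(\theta_\tau+O(t^{-1/4}))$ outside a negligible event, for constants $\theta_\tau>0$. Let $x_0=\frac32t^{v-|R|}\max_\tau\theta_\tau$. Two clumps of a maximising type typically have total weight above $x_0$, so uniqueness of Laplace transforms gives
\[
\int_{x>x_0}d^2\,\mathrm{d}\nu\ge ct^{-|V|}.
\]
However, $\nu(x>x_0)=\Lambda(\xi>x_0)$ by (\ref{clumps}), and this is negligible. Also $\int d^4\,\mathrm{d}\nu$ is the fourth cumulant of $D$, so it is at most $3\E\Sigma^2\le C\E X^4\le Ct^{4v}$. For large $t$, these three estimates contradict the Cauchy--Schwarz inequality.
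\end{proof}

\begin{example}
The conditions in the two theorems are different. Join a vertex of $K_5$ by a path with two edges to a vertex of a disjoint copy of $K_5$ with one edge deleted. Then $m=2$, and the $K_5$ is the only densest set. The other five-vertex part is secondary, with $\delta=1/2$. All threshold limit laws for this graph are compound Poisson. Nevertheless, for large $t$ its count stays at a positive Kolmogorov distance from the compound Poisson family.
\end{example}

\section{Further results}\label{sec5}

\subsection{Small motifs}

Let $G_0$ consist of two disjoint copies of $K_4$ joined by a path with three edges. It has ten vertices and fifteen edges. It is balanced with $m=3/2$, and its cores are the two copies of $K_4$.

\begin{corollary}\label{nine}
Assume (\ref{model}) and (\ref{pos}). If $G$ is connected and has at most nine vertices, then $\Delta(W)\to0$ for every sequence $p\to0$. This conclusion fails for $G_0$.
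\end{corollary}

\begin{proof}
The second assertion is part of Theorem \ref{thmB}. For the first, suppose that a connected $G$ violates (\ref{cond}). A tree or a connected unicyclic skeleton is balanced and has one core, so $m>1$.

There are disjoint sets $S,T$ which are either two cores, or $V^*$ and a secondary set. In both cases $\delta(S)=0$, and every set containing $T$ has $\delta\ge\delta(T)$. So no edge joins $S$ to $T$. Each $A\in\{S,T\}$ satisfies $\delta(A)\le1-1/m$, by (\ref{gam}) in the secondary case. Equivalently, $e(A)-1\ge m(|A|-1)$. This forces $|A|\ge4$, and $|A|\ge5$ if $m\ge2$.

By connectivity, some vertex lies outside $S\cup T$. If there are at least two such vertices, then $|V|\ge10$. If there is only one, it is adjacent to both sets, so $\delta(T)\le\delta(V)\le\delta(T)+1-2/m$. Then $m\ge2$ and $|V|\ge11$.
\end{proof}

\subsection{Small values of the threshold constant}

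The restriction to large $t$ in Theorems \ref{thmA} and \ref{thmB} cannot be removed.

\begin{proposition}\label{small}
In $\mathscr{G}(n,p)$ with $np^{3/2}\to t\in(0,\infty)$, the number of copies of $G_0$ converges to the mixed Poisson law with random mean $16t^2\binom N2$, where $N\sim Po(t^4/24)$. This law is compound Poisson for all sufficiently small $t$, and is not infinitely divisible for all sufficiently large $t$.
\end{proposition}

\begin{proof}
Plant $k$ copies of $K_4$. The number of three-edge paths between different planted copies, with interior vertices unplanted, has limiting mean $16t^2\binom k2$. The expected number of pairs of distinct paths sharing an interior vertex is $O(np^2+p)=o(1)$, and factorial moments give a Poisson limit. Lemma \ref{plant} now identifies the limit law, and Theorem \ref{thmA}(b) covers large $t$.

Let $t$ be small, and let $q$ be the restriction of the limit law to the positive integers, divided by its mass at $0$. It suffices to prove that $q*q\le q$. For then $q^{*(l+1)}\le q^{*l}$ for all $l$, so that $\nu=\sum_{l\ge1}(-1)^{l-1}q^{*l}/l$ is non-negative and satisfies (\ref{qnu}).

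Put $\lambda=t^4/24$, $\mu=16t^2\le1$, $w_k=\lambda^k/k!$ and $x_k=\binom k2$. Fix an integer $j\ge1$, and let $g(x)=(\mu x)^j\mathrm{e}^{-\mu x}/j!$ and $a_k=w_kg(x_k)$. The mass at $0$ is at least $\mathrm{e}^{-\lambda}$, so it is enough to show, uniformly in $j$, that
\begin{equation}\label{goal}
\sum_{k\ge l\ge2}w_kw_l\,g(x_k+x_l)\le C\lambda\sum_{h\ge2}a_h.
\end{equation}

For $k\ge l\ge2$, write $x_k+x_l=(1-\theta)x_h+\theta x_{h+1}$ with $h\ge k$ and $0\le\theta<1$. Then $h-k+\theta\le x_l/k\le(l-1)/2$, and hence $h+1\le k+l-1$. Since $k^{-1}\log(2k/\lambda)$ decreases in $k$,
\[
\frac{w_kw_l}{w_h^{1-\theta}w_{h+1}^\theta}\le w_l\Big(\frac{2k}\lambda\Big)^{x_l/k}\le\lambda^{1/2}\epsilon_l,\qquad\text{where }\ \epsilon_l=\frac{\lambda^{l/2}(2l)^{(l-1)/2}}{l!}.
\]

Suppose that $j\le(h-1)^2\log(1/\lambda)$. As $(\log g)''=-j/x^2$, the function $\log g$ exceeds its linear interpolation on $[x_h,x_{h+1}]$ by at most $j/(2(h-1)^2)\le\frac12\log(1/\lambda)$. The term $(k,l)$ in (\ref{goal}) is then at most $\epsilon_l(a_h+a_{h+1})$.

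Suppose instead that $j>(h-1)^2\log(1/\lambda)$. For small $\lambda$ we have $j\ge2\mu x_{h+2}$, so $(\log g)'\ge j/(2x)$ on $(0,x_{h+2}]$. Therefore
\[
g(x_k+x_l)\le g(x_{h+1})\le\mathrm{e}^{-j/(h+2)}g(x_{h+2})\le\lambda^{h-4}g(x_{h+2}).
\]
If $h\ge7$, then $w_{h+1}\le w_h\le(h+2)^2\lambda^{-2}w_{h+2}$ shows that the term is at most $\epsilon_la_{h+2}$ for small $\lambda$. There are boundedly many pairs $(k,l)$ with $h\le6$. For each of them the term is at most $C\lambda a_{h+1}$, because $h+1\le k+l-1$.

For given $h$ and $l$ there are at most $l$ values of $k$. Since $\sum_{l\ge2}l\epsilon_l=O(\lambda)$, summing these bounds gives (\ref{goal}).
\end{proof}

\end{document}
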